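# Client Scheduling without Pilots in Federated Learning: When Channel Prediction Can Replace Channel Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**—A server running federated learning (FL) over wireless links can avoid channel sounding by predicting the channel state information (CSI) from the links it has scheduled. Its decisions then determine its samples, and its samples determine its decisions. We determine when this loop can reproduce a perfect-CSI policy as the estimation noise vanishes, for Gaussian fading that is correlated over time, clients and resource blocks (RBs). The answer is a *hidden subspace* of the channel space, found by minimizing a sampling rate minus a Doppler bandwidth. Every stationary policy that ignores this subspace can be reproduced without pilots, even one that uses future CSI, and its training convergence exponent is attained. Conversely, every direction of the subspace stays uncertain in almost every slot. When the minimizer is unique, this gives a necessary and sufficient condition for every memoryless policy. We also obtain the exact pilot overhead of running a policy while tracking the whole channel. For independent links it is $\sum_\ell(\mu_\ell-p_\ell)^+$, where $\mu_\ell$ is the Doppler bandwidth of link $\ell$ and $p_\ell$ is the fraction of slots in which it is used.

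## I. Introduction

In wireless FL, a server assigns a few RBs to many clients in every round. A good assignment needs the CSI of all client–RB pairs, and measuring it takes resources away from model uploads. In [1], Wadu, Samarakoon and Bennis drop these measurements. They sample a link only when it is scheduled and predict the rest by Gaussian process regression (GPR). In their simulations this beats pilot-based scheduling, but deteriorates once RBs outnumber clients. This raises the question of *when the samples that a schedule produces are enough to sustain that schedule*.

Scheduling with partial CSI has been studied under several models. GPR is combined with Max-Weight scheduling and evaluated numerically in [2]. For Markov channels, inner and outer bounds on the throughput region without measurements are derived in [3], and unknown statistics are treated in [4]. The trade-off between training and multiuser diversity under block fading is analyzed in [5]. In [6], the authors prove that time-varying Gaussian process optimization has linear regret at every fixed noise level when the temporal spectrum has a continuous part. Perfect-CSI performance should therefore be sought in the limit of small noise. In that limit, the Doppler bandwidth governs the prediction of a fully observed link [7].

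Incomplete observation is the subject of sampling theory. Landau's necessary density condition [8] is extended to vector signals in [9]. Quasicrystal patterns approach Landau's density for every compact spectrum [10], and give uniqueness for every measurable one [11]. Independent erasures of a scalar signal are studied in [12], and prediction from a past with prescribed gaps in [13]. In these works the sampling pattern does not depend on the signal. A scheduler's pattern does depend on it, must be used causally, and is altered by each prediction error.

This work treats that closed loop. Its contributions are:

1. a causal sampling theorem for vector multiband signals under signal-dependent sampling, robust to the loss of a fixed fraction of the samples (Theorem 1);
2. a pilot-free algorithm that reproduces every stationary policy that ignores its hidden subspace (Theorem 2);
3. a matching converse against all adaptive schedulers (Theorem 3);
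4. the exact pilot overhead of full channel tracking (Theorem 4).

Our subspace condition has the form of the Brascamp–Lieb finiteness condition [14]. The proofs use the blowing-up property of Marton and Shields [15] and trace counting in the style of [8]. Pairing a zero–one law with a dimension count is reminiscent of the analysis of erasure codes in [16].

Section II gives the model, and Section III the algorithm and the theorems. Section IV evaluates them for standard channels, and Section V concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

Write $e(x)=e^{2\pi ix}$ and $\hat x(f)=\sum_t x(t)e(-ft)$ for $f\in\mathbb R/\mathbb Z$. The orthogonal projector onto a subspace $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. For a random sequence, $\operatorname{Avg}X_t=\limsup_{T}T^{-1}\sum_{t=1}^T\mathbb EX_t$.

### A. Channel model

There are $K$ clients, $B$ RBs and $n=KB$ links. The channel $h(t)\in\mathbb C^n$ is a zero-mean, proper, stationary Gaussian process with a known matrix spectral density $F(f)$. We assume that finitely many points cut the frequency circle into open arcs $I_1,\dots,I_J$, and that on $I_j$ the density is continuous with constant range $W_j$. Put $W(f)=W_j$ on $I_j$. The channel takes its values in $E=W_1+\dots+W_J$.

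This covers independent links with Clarke spectra. It also covers tapped delay lines $h(t)=\sum_i v_ig_i(t)$ whose independent taps each have their own Doppler bands. Taps may be shared among clients.

### B. Scheduling, RB allocation, and channel prediction

At the start of slot $t$, the server sees a state $\omega(t)$ that contains the clients' computing power and any coin tosses. The states are i.i.d. and independent of $h$. The server chooses an action $a_t$, which is a client–RB matching allowed by $\omega(t)$. It then obtains
$$y(t)=C_{a_t}\big(h(t)+\sigma z(t)\big).$$
Here $C_a$ is the coordinate projector onto the links in $a$, $z$ is independent standard white Gaussian noise, and $\sigma>0$ is the estimation error on a link that has carried an upload.

A *pilot-free scheduler* chooses $a_t$ from $y(1),\dots,y(t-1)$, the states up to $t$, and private randomness. Given the last two, each action is a function of earlier samples. The likelihood of the samples is therefore the same as if the realized actions had been fixed in advance. Hence the posterior law of $h$ is the Gaussian law computed by GPR. We denote by $\Sigma_t$ the posterior covariance of $h(t)$ when $a_t$ is chosen.

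### C. Perfect-CSI policies

A *policy* is a measurable rule that produces allowed actions
$$b_t=G\big((h(t+s))_{s\in\mathbb Z},\,(\omega(t+s))_{s\le0}\big).$$
It may use the entire channel trajectory. Its action frequencies are $p_a=\Pr(b_0=a)$.

The policy is *memoryless* if $b_t=G(h(t),\omega(t))$. Such policies attain the optimum of the usual time-average scheduling problems [17]. The policy *ignores* a subspace $U$ if, almost surely, it depends on $h$ only through $\Pi_U^\perp h$.

A policy is **emulable** if, for every $\varepsilon>0$, there are $\sigma>0$ and a pilot-free scheduler whose *mismatch* $\operatorname{Avg}\mathbf 1\{a_t\ne b_t\}$ is at most $\varepsilon$. The problem is to decide which policies are emulable.

## III. Client Scheduling and RB Allocation without Pilots

### A. The hidden subspace

Define the *margin* of a subspace $U\subseteq E$ by
$$\Delta(U)=\sum_a p_a\dim(C_aU)-\int\dim\big(U\cap W(f)\big)\,df.\tag{1}$$
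The first term is the rate at which the policy measures $U$. The second is the rate at which fading creates degrees of freedom inside $U$.

The function $\Delta$ takes finitely many values. For each fixed subspace $V$, the map $U\mapsto\dim(U\cap V)$ is supermodular. Since $\dim C_aU=\dim U-\dim(U\cap\ker C_a)$, it follows that
$$\Delta(U+U')+\Delta(U\cap U')\le\Delta(U)+\Delta(U').$$
Thus $\Delta$ has a smallest minimizer $U_-$ and a largest minimizer $U_+$. When they coincide, we call the policy *noncritical* and call the minimizer its **hidden subspace**. Note that $U_+=0$ exactly when every nonzero subspace has positive margin.

### B. Prediction along a channel-dependent schedule

We need the first theorem for the physical model, for a quotient of it, and for a dual of it. In this subsection, therefore, $E$ is any finite-dimensional inner product space, $W(f)\subseteq E$ is constant on finitely many arcs, and the $C_a$ are any finitely many linear maps on $E$ of norm at most one.

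The action process $b$ is any *factor of i.i.d.*, that is, a measurable shift-equivariant function of an i.i.d. sequence. Every policy produces such a process, because $h$ can be realized by filtering white noise with $F^{1/2}$.

Let $\mathcal B$ be the set of signals $x(t)=\int e(ft)\phi(f)\,df$ with $\phi(f)\in W(f)$ and $\int|\phi|\le1$. For an action word $w=(w_{-N},\dots,w_{-1})$, define
$$\mathcal S(\theta,w)=\big\{x\in\mathcal B:\ |C_{w_s}x(s)|\le e^{-N}\text{ for all but at most }\theta N\text{ slots }s\in[-N,-1]\big\}.$$
Let $V_1(\theta,w)$ be the supremum of $|x(0)|$ over this set.

**Theorem 1.** *Suppose $\Delta(U)>0$ for every nonzero $U\subseteq E$. There is $\theta\in(0,1)$ such that the word $w=(b_{-N},\dots,b_{-1})$ satisfies*
$$\Pr\big(V_1(\theta,w)\ge e^{-\theta N}\big)\to0\qquad(N\to\infty).$$

*Proof:* See Appendix B.

The $\theta N$ missing samples may be chosen adversarially. This tolerance prevents scheduling errors from multiplying.

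### C. Joint client scheduling and RB allocation

The server starts with no CSI, so it first runs the policy on a simulated channel. This gives the right sampling frequencies. It then hands control to its predictions in small steps.

> **Algorithm 1: Pilot-free emulation of a policy $G$**
>
> **Input:** $G$, the constant $\theta$ of Appendix C, an integer $M$, and $N=\lfloor\ln(1/\sigma)\rfloor$.
>
> Divide time into frames of $M$ blocks, each of $N$ slots. In slot $t$ of block $i=0,\dots,M-1$:
>
> 1. Compute the action $b'_t$ of $G$ on an independent simulated copy of $h$, with the true states $\omega$.
> 2. Form the GPR posterior from the samples of the current frame. Let $\tilde b_t$ be the most probable value of $b_t$.
> 3. Draw $\xi_t$ uniformly from $[0,1]$. Use $a_t=\tilde b_t$ if $\xi_t\le\lambda_i:=\min(1,i\theta/8)$, and $a_t=b'_t$ otherwise.

**Theorem 2.** *Suppose the policy ignores $U_+$, and let $P=\Pi_{U_+}^\perp$. There is $\theta>0$ such that, for every $\varepsilon>0$, a suitable $M$, and all sufficiently small $\sigma$, Algorithm 1 satisfies*
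$$\operatorname{Avg}\mathbf 1\big\{a_t\ne b_t\ \text{ or }\ \|P\Sigma_tP\|>\sigma^\theta\big\}\le\varepsilon .$$
*In particular, every policy with $U_+=0$ is emulable.*

*Proof:* See Appendix C.

The algorithm uses no exploration bonus. After the first $\lceil8/\theta\rceil$ blocks of a frame, it simply plays its best guess.

### D. Optimality and pilot overhead

A count of samples shows only that the channel is uncertain in some slots, and those could be slots in which the policy does not need it. The next theorem excludes this possibility.

**Theorem 3.** *Fix any policy.*

*(a) For every $\alpha>0$ there are $c,\varepsilon>0$ such that every pilot-free scheduler with mismatch at most $\varepsilon$, at any $\sigma$, satisfies*
$$\operatorname{Avg}\mathbf 1\{\Sigma_t\not\succeq c\,\Pi_{U_-}\}\le\alpha .$$

*(b) If the policy is memoryless and emulable, then it ignores $U_-$.*

*Proof:* See Appendix D.

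Theorems 2 and 3 give the main result.

**Corollary 1.** *A noncritical memoryless policy is emulable if and only if it ignores its hidden subspace.*

Consider a square-integrable reward $r(h,\omega,a)$ whose maximizing action is almost surely unique. The gap to the second-best action is then almost surely positive, so average regret tends to zero exactly when mismatch does. In the noncritical case, Corollary 1 therefore decides whether the perfect-CSI optimum can be approached.

Now let the server also sound unscheduled links. Define the *pilot overhead* of a policy as the infimum of the numbers $Q$ with the following property. For every $\varepsilon>0$, some scheduler at some $\sigma$ sounds at most $Q$ extra links per slot on average, has mismatch at most $\varepsilon$, and has $\operatorname{Avg}\operatorname{tr}\Sigma_t\le\varepsilon$.

**Theorem 4.** *Suppose $\bigcap_jW_j=0$. The pilot overhead is the value of the following linear program, in which $a'$ ranges over the sets of links containing $a$:*
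$$\begin{aligned}\underset{q\ge0}{\text{minimize}}\quad&\sum_{a,a'}q(a,a')\,|a'\setminus a|\\ \text{subject to}\quad&\sum_{a'}q(a,a')=p_a\quad\forall a,\\&\sum_{a,a'}q(a,a')\dim(C_{a'}U)\ge\int\dim(U\cap W(f))\,df\quad\forall U\subseteq E.\end{aligned}\tag{2}$$

*Proof:* See Appendix E.

Only finitely many constraints in (2) are distinct. The hypothesis holds for every band-limited channel.

### E. Convergence of model training

In each slot, the action, channel and state determine which clients deliver an update. Suppose that each set of delivering clients acts on the training state by a map that does not increase the optimality gap. Dual block ascent, as in CoCoA with exact local solves [18], has this property.

Let $\Gamma_T\in[0,1]$ be the supremum, over initial states, of the ratio of the gap after $T$ slots to the initial gap. The *training exponent* is $\liminf_T-T^{-1}\mathbb E\ln\Gamma_T$.

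**Corollary 2.** *If an emulable policy has training exponent $\chi$, then for every $\chi'<\chi$ some pilot-free scheduler has exponent at least $\chi'$ at sufficiently small $\sigma$.*

*Proof:* Choose $L$ and a finite $Z>0$ such that $\mathbb E\min(Z,-\ln\Gamma_L)>L\chi'$ under the policy. Split time into groups of $L$ slots. Worst-case ratios are submultiplicative, so the truncated logarithms of the groups sum to a lower bound on $-\ln\Gamma_T$. One mismatch lowers this sum by at most $Z$. A mismatch of $\varepsilon$ thus costs at most $Z\varepsilon$ per slot. ∎

## IV. Results for Standard Channels

Suppose the links split into independent groups. Multiplying one group by a phase preserves $\Delta$, and hence preserves $U_\pm$. These subspaces are therefore direct sums over the groups, and each group can be treated separately.

### A. Impact of Doppler bandwidth

Let the links be independent. Suppose link $\ell$ has Doppler support of measure $\mu_\ell\in(0,1)$ and is used with frequency $p_\ell$. Its margin is $p_\ell-\mu_\ell$.

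If no margin is zero, a memoryless policy is emulable exactly when **every link on which it depends has $p_\ell>\mu_\ell$**. In all cases, the pilot overhead is
$$\sum_\ell(\mu_\ell-p_\ell)^+ .$$
The shape of the spectra plays no role.

The quantity-aware objective of [1] weights successful uploads by dataset size. Its perfect-CSI optimum can be approached without pilots whenever some optimal policy has $p_\ell>\mu_\ell$ for all $\ell$.

### B. Impact of the numbers of clients and RBs

Let client $k$ have channel $\sum_{j=0}^{d-1}e(-j\beta/B)g_{k,j}(t)$ on RB $\beta$. Here $d\le B$, and all taps are i.i.d. with Doppler support of measure $\mu$. Consider a memoryless, channel-dependent policy that serves $\min(K,B)$ clients per slot and uses all links equally often. Maximum sum-rate matching with random tie-breaking is an example. Each link has frequency $\bar p=\min(K,B)/(KB)$.

Any $d$ RBs determine a client's taps. A subspace of that client's channel space of dimension $u\ge1$ therefore vanishes on at most $d-u$ RBs. Its margin is at least
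$$(B-d+u)\bar p-u\mu\ \ge\ u\,(B\bar p/d-\mu),$$
with equality throughout when $u=d$. Hence the policy is emulable if
$$Kd\mu<\min(K,B).$$
If the strict reverse inequality holds, all of $E$ is hidden and the policy is not emulable.

For independent RBs we have $d=B$, and the condition becomes $\mu\max(K,B)<1$. Adding RBs leaves this threshold unchanged up to $B=K$ and tightens it afterwards. This is consistent with the deterioration observed in [1].

### C. Impact of correlation and periodicity

The hidden subspace need not be spanned by links. Let $h=(g_1+g_2,\ g_1-g_2)$, with independent taps of bandwidths $\mu_1$ and $\mu_2$. Suppose the two links are always scheduled together, with frequency $p\in(\mu_2,\mu_1)$. The hidden subspace is spanned by $(1,1)$. The difference of the two channels is predictable, although neither channel is.

Theorem 1 can fail for periodic schedules. Take two links whose Doppler densities have period $1/2$ and are supported on two short arcs. The even and odd samples of each link are independent. Round robin then has positive margins, yet it learns nothing about a link in the slots where it skips that link. Theorem 1 shows that the policies of Section II-C never suffer such aliasing.

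## V. Conclusion

Whether prediction can replace channel measurement is decided by the minimizers of the margin (1). The same dimension counts give the exact pilot overhead of full tracking.

These results concern known statistics and the limit $\sigma\to0$, and the constant $\theta$ is not explicit. They leave open the critical policies that ignore $U_-$ but not $U_+$. For rewards with ties, the converse applies to each optimal memoryless policy separately. It does not exclude other ways of reaching the same value.

## Appendix

### A. Auxiliary lemmas

Let $W^{+\delta}(f)$ be the sum of the $W_j$ with $\operatorname{dist}(f,I_j)\le\delta$. Let $W^{-\delta}(f)$ equal $W(f)$ at distance more than $\delta$ from the cut points, and $0$ elsewhere. Each differs from $W$ on a set of measure at most $2J\delta$.

**Lemma 1.** *Fix actions $a_s$ on a finite set of observed slots. Let $\Sigma$ be the posterior covariance of $h(t)$, for any $t$. Put $\kappa=\max(1,(\mathbb E|h(0)|^2)^{1/2})$.*

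*(i) For each orthogonal projector $P$, there is $x\in\mathcal B$ with $|Px(t)|^2=\|P\Sigma P\|/\kappa^2$ and $|C_{a_s}x(s)|\le\sigma$ on the observed slots.*

*(ii) Suppose $x\in\ell^2$, $\hat x(f)\in W^{-\delta}(f)$, and $C_{a_s}x(s)=0$ on the observed slots. Then $x(t)x(t)^\dagger\preceq\kappa_\delta\|x\|_2^2\,\Sigma$, where $\kappa_\delta$ depends only on $F$ and $\delta$.*

*Proof:* Let $\bar h$ be the posterior mean.

(i) Assume $\lambda=\|P\Sigma P\|>0$, and let $u$ be a corresponding unit eigenvector. Put $\zeta=u^\dagger(h(t)-\bar h(t))/\sqrt\lambda$ and $x(s)=\mathbb E[h(s)\zeta^*]/\kappa$. Since $\zeta$ has unit variance, the spectral representation gives $\hat x=F^{1/2}\psi/\kappa$ with $\|\psi\|_2\le1$. Hence $x\in\mathcal B$. Also $Px(t)=\sqrt\lambda\,u/\kappa$. Since $\zeta$ is orthogonal to the samples, $C_{a_s}x(s)=-\sigma C_{a_s}\mathbb E[z(s)\zeta^*]/\kappa$, which has norm at most $\sigma$.

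(ii) By continuity and compactness, $F\succeq\kappa_\delta^{-1}\Pi_{W^{-\delta}}$ for some $\kappa_\delta$. So the closed linear span of $h$ contains a variable $\zeta$ with $\mathbb E[h(s)\zeta^*]=x(s)$ for all $s$ and $\mathbb E|\zeta|^2\le\kappa_\delta\|x\|_2^2$. It is orthogonal to the samples, so $x(t)=\mathbb E[(h(t)-\bar h(t))\zeta^*]$. Apply Cauchy–Schwarz. ∎

The next lemma is a weak form of the blowing-up property [15]. Let $d_H$ denote Hamming distance.

**Lemma 2.** *Let $w$ be a word of length $N$ from a finite-valued factor of i.i.d. Then $\Pr(w\in A)\,\mathbb E\,d_H(w,A)=o(N)$, uniformly over nonempty sets $A$ of words.*

*Proof:* Approximate the factor, with symbol error probability $\varepsilon$, by one that reads a finite window of the i.i.d. sequence. This changes $d_H(w,A)$ by at most $\varepsilon N$ in mean. For the approximation, the distance is a function of $O_\varepsilon(N)$ independent variables, each of which can change it by $O_\varepsilon(1)$. Its variance is $O_\varepsilon(N)$ by the Efron–Stein inequality. Hence $\mathbb E|d_H(w,A)-\mathbb Ed_H(w,A)|=o(N)$ uniformly in $A$. Restrict this expectation to $\{w\in A\}$. ∎

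**Lemma 3.** *Fix $\delta,\eta\in(0,1/2)$ and positive integers $k=o(N)$. For large $N$ and every $D\subset\mathbb Z\setminus\{0\}$ with $|D|\le k$, there is $m\in\ell^1$ with $m(0)=1$, $m|_D=0$ and $\operatorname{supp}\hat m\subseteq[-\delta,\delta]$, such that, uniformly in $D$,*
$$\|m\|_\infty\le e^{o(N)},\qquad\sum_{|s|>\eta N}|m(s)|\le e^{-\delta\eta N}.$$

*Proof:* With $\nu=\lfloor\delta\eta N\rfloor$, take
$$m(s)=\prod_{j\in D}\Big(1-\frac sj\Big)\cdot\Big(\frac{\sin(2\pi\delta s/\nu)}{2\pi\delta s/\nu}\Big)^{\nu}.$$
The second factor has spectrum in $[-\delta,\delta]$, and multiplication by a polynomial preserves this. Write $|s|=u\eta N$. The modulus of the polynomial is at most
$$\prod_{i=1}^k(1+2|s|/i)\le\max(1,u)^k\big(e(1+2\eta N/k)\big)^k=\max(1,u)^ke^{o(N)}.$$
The modulus of the second factor is at most $\min(1,(2\pi u)^{-\nu})$. The tail sum is therefore at most $e^{o(N)}(2\pi)^{-\nu}$. Both bounds follow, since $2\pi>e$. ∎

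### B. Proof of Theorem 1

We show that a failure of prediction produces a deterministic subspace of unpredictable directions. We then estimate one determinant in two ways.

**Step 1: The number of unpredictable directions.** Let $V_r(\theta,w)$ be the supremum of the volume $|x_1(0)\wedge\dots\wedge x_r(0)|$ over $x_i\in\mathcal S(\theta,w)$. By definition,
$$d_H(w,w')\le\eta N\quad\Longrightarrow\quad\mathcal S(\theta,w')\subseteq\mathcal S(\theta+\eta,w).\tag{3}$$
Let $r\ge0$ be the least integer for which some $\theta\in(0,1)$ satisfies
$$\Pr\big(V_{r+1}(\theta,w)\ge e^{-\theta N}\big)\to0 .$$
It exists because $V_{\dim E+1}=0$. Fix such a $\theta$. We must prove $r=0$, so suppose $r\ge1$.

By minimality, for each $\varepsilon\in(0,1)$ the probability of $V_r(\varepsilon,w)\ge e^{-\varepsilon N}$ is bounded below along a subsequence. By Lemma 2 and (3), the probability of $V_r(2\varepsilon,w)\ge e^{-\varepsilon N}$ tends to one along that subsequence. Diagonalizing gives a sequence of lengths $N$ and numbers $\varepsilon_N\to0$ for which
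$$\mathcal G=\{w:\ V_r(\varepsilon_N,w)>e^{-\varepsilon_NN},\ \ V_{r+1}(\theta,w)<e^{-\theta N}\}$$
has probability tending to one. All limits below are along this sequence, and all error terms are uniform over words and slots.

For $w\in\mathcal G$, choose $r$ signals witnessing the first inequality and make them the columns of $X_w(s)$. The singular values of $X_w(0)$ lie between $e^{-o(N)}$ and $\sqrt r$. Let $U(w)$ be its range. The second inequality gives
$$\operatorname{dist}\big(x(0),U(w)\big)\le e^{-\theta N+o(N)}\qquad\text{for all }x\in\mathcal S(\theta,w).\tag{4}$$

**Step 2: The directions are deterministic.** Let $w,w'\in\mathcal G$ with $d_H(w,w')\le\theta N/2$. By (3), the bound (4) applies to the columns of $X_{w'}$. Hence
$$\|\Pi_{U(w)}-\Pi_{U(w')}\|\le e^{-\theta N+o(N)}.$$

Take any real coordinate of the matrix $\Pi_{U(w)}$, and its median conditional on $\mathcal G$. Consider the two subsets of $\mathcal G$ on which the coordinate is at most, and at least, this median. Each has probability at least $1/3$. By Lemma 2, with probability tending to one, $w$ lies in $\mathcal G$ and within $\theta N/2$ of both. Its coordinate is then within $e^{-\theta N+o(N)}$ of the median.

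Call $w\in\mathcal G$ *typical* if this holds for every coordinate. Let $U_N$ be the subspace of one fixed typical word. Every typical word satisfies $\|\Pi_{U(w)}-\Pi_{U_N}\|\le e^{-\theta N+o(N)}$, so (4) holds for it with $U_N$ in place of $U(w)$.

Pass to a subsequence on which $U_N\to U$, where $\dim U=r$. Since $\Delta(U)>0$, we can fix $\delta\in(0,1/2)$ and $\eta\in(0,\theta/2)$ such that
$$\rho:=\sum_ap_a\dim C_aU\ >\ \rho':=(1+2\eta)\int\dim(U\cap W^{+\delta}(f))\,df.\tag{5}$$
Call a quantity *negligible* if it is at most $e^{-\delta\eta N+o(N)}$.

**Step 3: Localized signals.** Call a slot $t$ typical if the word $w(t)=(b_{t-N},\dots,b_{t-1})$ is typical. By stationarity, Markov's inequality and the ergodic theorem, we can fix for each $N$ a realization of $b$ with two properties. All but $o(N)$ slots in $[-N,2N]$ are typical, and the action frequencies on $[1,N]$ are $p+o(1)$.

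For a typical $t\in[1,N]$, put $X_t(s)=X_{w(t)}(s-t)$. Let $D_t$ consist of

- the atypical slots within $\eta N$ of $t$;
- the slots $s\in[t-N,t-1]$ at which some column of $C_{b_s}X_t(s)$ has norm above $e^{-N}$.

Then $t\notin D_t$ and $|D_t|=o(N)$. Take $m_t$ from Lemma 3 for the set $D_t-t$, and define
$$Y_t(s)=m_t(s-t)\,X_t(s)\,\mathbf 1\{|s-t|\le\eta N\}.$$
We have $Y_t(t)=X_t(t)$, and $\|C_{b_s}Y_t(s)\|$ is negligible for every $s<t$.

Let $y$ be a column of $Y_t$. Before the truncation, its Fourier transform lies in $W^{+\delta}(f)$ at every $f$. By Lemma 3, $\hat y(f)$ is therefore at negligible distance from $W^{+\delta}(f)$.

It is also at negligible distance from $U_N$. Indeed, $y(s)\ne0$ only if $s$ is typical and $|s-t|\le\eta N$. In that case the corresponding column of $X_t$, recentered at $s$, lies in $\mathcal S(\varepsilon_N+\eta,w(s))\subseteq\mathcal S(\theta,w(s))$. Apply (4) and sum over $s$.

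**Step 4: These signals nearly lie in a small space.** Let $W'$ be one of the finitely many values of $W^{+\delta}$. The matrices $\Pi_{U_N}^\perp+\Pi_{W'}^\perp$ converge to a matrix with kernel $U\cap W'$. Let $Z_N(W')$ be spanned by the eigenvectors of their $\dim(U\cap W')$ smallest eigenvalues. The remaining eigenvalues are bounded below. So a vector at negligible distance from both $U_N$ and $W'$ is at negligible distance from $Z_N(W')$.

All the $Y_t$ are supported in one interval of length $N'=N+2\lfloor\eta N\rfloor$. Let $\mathcal Y$ be the space of sequences on this interval that satisfy
$$\hat y(j/N')\in Z_N\big(W^{+\delta}(j/N')\big),\qquad j=0,\dots,N'-1 .$$
Then $\dim\mathcal Y=(\rho'+o(1))N$. By Parseval's identity, every column of every $Y_t$ is at negligible distance from $\mathcal Y$.

**Step 5: The determinant.** Put $\rho_t=\dim C_{b_t}U$. Since $U(w)\to U$ uniformly over typical words, $C_{b_t}X_t(t)$ has at least $\rho_t$ singular values of size $e^{-o(N)}$ or more. Choose $L_t$ with $\rho_t$ orthonormal rows and $R_t$ with $\rho_t$ orthonormal columns such that
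$$|\det(L_tC_{b_t}X_t(t)R_t)|\ge e^{-o(N)}.$$
Form the square block matrix
$$A=\big(L_sC_{b_s}Y_t(s)R_t\big)_{s,t},$$
indexed by the typical slots in $[1,N]$. Its order is $(\rho+o(1))N$. Set the negligible blocks with $s<t$ to zero. The resulting matrix $A_0$ is block triangular, so
$$|\det A_0|\ge e^{-o(N^2)}.$$

On the other hand, $\|A_0\|\le e^{o(N)}$. By Step 4, $A_0$ is at negligible distance from a matrix of rank at most $(\rho'+o(1))N$. At least $(\rho-\rho'-o(1))N$ of its singular values are therefore negligible, and
$$|\det A_0|\le e^{-\delta\eta(\rho-\rho')N^2+o(N^2)}.$$
By (5), the two bounds contradict each other. Hence $r=0$. ∎

### C. Proof of Theorem 2

**The quotient model.** Consider the space $PE$, the field $PW(f)$, and the maps $C'_a=\Pi^\perp_{C_aU_+}C_a$. For a nonzero $U'\subseteq PE$, put $U=U'\oplus U_+$. Then
$$\dim C'_aU'=\dim C_aU-\dim C_aU_+,\qquad U'\cap PW(f)=P(U\cap W(f)).$$
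The margin of $U'$ is thus $\Delta(U)-\Delta(U_+)>0$, and Theorem 1 applies. Below, $V_1$ refers to this model. If $x\in\mathcal B$, then $Px$ is an admissible signal of the quotient model, and $|C'_aPx(s)|\le|C_ax(s)|$.

**Choice of $\theta$.** For $\lambda\in[0,1]$, let $b^\lambda_t$ equal $b_t$ if $\xi_t\le\lambda$, and $b'_t$ otherwise. This is a factor of i.i.d. with frequencies $p$, so Theorem 1 gives a constant $\theta(\lambda)$. By (3) and the law of large numbers, $\theta(\lambda)/2$ works for all $\lambda'$ with $|\lambda'-\lambda|<\theta(\lambda)/4$. By compactness, one $\theta$ works for all $\lambda$.

**Accurate posteriors give correct decisions.** Fix $M$ and $\alpha>0$, and consider one frame as $N\to\infty$. The policy ignores $U_+$, and Lipschitz cylinder functions are dense in $L^1$. Hence there are $R$ and functions $g_a$ of $(Ph(t+s))_{|s|\le R}$ and of the states up to $t$, uniformly Lipschitz in the channel arguments, such that
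$$\sum_a\mathbb E\,|g_a-\mathbf 1\{b_t=a\}|\le\alpha .$$

Call $t$ *locked* if, given the frame's samples before $t$, the covariance of $Ph(s)$ has norm at most $\kappa^2e^{-2\theta N}$ for all $|s-t|\le R$. The server knows whether $t$ is locked.

Consider guessing $b_t$ by evaluating the $g_a$ at the posterior mean and taking the largest. If the guess is wrong, the total error of these values against the indicators is at least one. So the guess is wrong, with $t$ locked, with probability at most $\alpha+o(1)$. The most probable action does at least as well:
$$\Pr(\tilde b_t\ne b_t,\ t\text{ locked})\le\alpha+o(1).\tag{6}$$

**Errors do not accumulate.** In block $i$, put $c_t=b_t^{\lambda_i}$, and call $t$ an *error* if $a_t\ne c_t$. An error implies $\tilde b_t\ne b_t$, and block $0$ has no errors. Call a slot $t$ of block $i\ge1$ *safe* if

1. for each $|s-t|\le R$, the word $w$ of $b^{\lambda_i}$ preceding $s$ has $V_1(\theta,w)<e^{-\theta N}$;
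2. $c$ and $b^{\lambda_i}$ differ in at most $\theta N/4$ slots of $[t-N,t-1]$.

By Theorem 1 and $\lambda_i-\lambda_{i-1}\le\theta/8$, each such slot is safe with probability $1-o(1)$, uniformly in $t$.

Suppose $t$ is safe and at most $\theta N/4$ errors precede it. In each window in condition 1, all but $\theta N/2+R\le\theta N$ slots have been observed with the action of $b^{\lambda_i}$. Since $\sigma\le e^{-N}$, Lemma 1(i) shows that $t$ is locked.

Let $Z$ be the number of slots after block $0$ that are unsafe, or are locked with $\tilde b_t\ne b_t$. By (6), $\mathbb EZ\le(\alpha+o(1))MN$. On the event $Z\le\theta N/4$, induction on $t$ shows that every safe slot is locked and every error is counted by $Z$. This event fails with probability at most $4\alpha M/\theta+o(1)$.

The algorithm does not depend on $\alpha$, which was arbitrary. Hence the expected fraction of errors tends to zero. So does the expected fraction of slots after block $0$ with $\|P\Sigma_tP\|>\kappa^2e^{-2\theta N}$, because samples from earlier frames only reduce $\Sigma_t$.

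For small $\sigma$ we have $\kappa^2e^{-2\theta N}\le\sigma^\theta$. Also $c_t=b_t$ outside the first $\lceil8/\theta\rceil$ blocks. All frames have the same law, so $M>2\lceil8/\theta\rceil/\varepsilon$ suffices. ∎

### D. Proof of Theorem 3

Write $U=U_-$ and assume $U\ne0$. We construct signals that the policy's samples do not see, and then hide them from the actual scheduler.

Mark slots independently with probability $q>0$, independently of everything else. For an unmarked slot, put $\mathcal N_t^+=\mathcal N_t^-=U\cap\ker C_{b_t}$. For a marked slot, put $\mathcal N_t^+=0$ and $\mathcal N_t^-=U$. Inside $\ell^2(\mathbb Z;U)$, define
$$\mathcal X=\{x:\hat x(f)\in U\cap W^{-2\delta}(f)\},\qquad\mathcal Y^\pm=\{x:x(t)\in\mathcal N^\pm_t\ \text{for all }t\}.$$

**Step 1: $\mathcal X+\mathcal Y^+$ is almost surely dense.** A sequence $y$ orthogonal to both spaces satisfies
$$\hat y(f)\in U\ominus(U\cap W^{-2\delta}(f)),\qquad\Pi_{\mathcal N_t^+}y(t)=0\quad\text{for all }t .$$
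This is a model of the kind in Section III-B, on the space $U$, with observation maps $\Pi_{\mathcal N_t^+}$. We compute its margins at $q=\delta=0$. For a nonzero $Z\subseteq U$, put $U'=U\ominus Z$. Then
$$\dim\Pi_{U\cap\ker C_a}Z=\dim Z-\dim C_aU+\dim C_aU',$$
$$\dim\big(Z\cap(U\cap W)^\perp\big)=\dim Z-\dim(U\cap W)+\dim(U'\cap W).$$
The margin of $Z$ is therefore $\Delta(U')-\Delta(U)$. This is bounded below by a positive constant, since $U$ is the smallest minimizer.

Positive $q$ and $\delta$ change each margin by at most $n(q+4J\delta)$. Fix $\delta$ so that the margins stay positive for all small $q$. A multiple of $y$ lies in $\mathcal S(\theta,w)$ for every $N$. By Theorem 1, almost surely every such $y$ has $y(0)=0$. By stationarity, $y=0$.

**Step 2: Invisible signals take every value in $U$.** For a shift-equivariant random closed subspace $\mathcal V$, put $\tau(\mathcal V)=\mathbb E\operatorname{tr}\Pi_{\mathcal V}(0,0)$. This is the von Neumann dimension, given by a faithful finite trace on the algebra of bounded equivariant operators. Kaplansky's formula [19, Theorem 6.1.7] gives
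$$\tau(\mathcal V\cap\mathcal V')+\tau(\overline{\mathcal V+\mathcal V'})=\tau(\mathcal V)+\tau(\mathcal V').\tag{7}$$
By faithfulness, nested subspaces of equal dimension coincide almost surely.

Both $\mathcal X+\mathcal Y^+$ and $\mathcal X+\mathcal Y^-$ are dense, so (7) yields
$$\tau(\mathcal X\cap\mathcal Y^-)-\tau(\mathcal X\cap\mathcal Y^+)=\tau(\mathcal Y^-)-\tau(\mathcal Y^+).$$
Applying (7) to $\mathcal X\cap\mathcal Y^-$ and $\mathcal Y^+$ now shows that their sum is dense in $\mathcal Y^-$. At a marked slot $t$, all elements of $\mathcal Y^+$ vanish. Evaluation at $t$ therefore maps
$$\mathcal V_t=\{x\in\mathcal X:\ C_{b_s}x(s)=0\text{ for every unmarked }s\ne t\}$$
onto $U$. The space $\mathcal V_t$ is independent of the mark at $t$, so this holds almost surely for every $t$.

Choose $\Lambda$ such that, with probability at least $1-q$, every unit $u\in U$ equals $x(t)$ for some $x\in\mathcal V_t$ with $\|x\|_2\le\Lambda$. By stationarity, one $\Lambda$ serves all $t$.

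**Step 3: Passing to the actual schedule.** Fix a horizon $T$. Let $D$ be the set of slots in $[1,T]$ that are marked or have $a_t\ne b_t$.

The projector onto the scalar $\ell^2$ sequences with spectrum in $[-\delta,\delta]$ has diagonal entries $2\delta$. Requiring the sequences to vanish on $D$ subtracts a projector of rank at most $|D|$. For all but $|D|/\delta$ slots $t$, the remaining diagonal entry is thus at least $\delta$. For each such $t$ there is a sequence $m$ with this spectrum, $m|_D=0$, $m(t)=1$, and $\|m\|_\infty\le\|m\|_2\le\delta^{-1/2}$.

Multiply the signal $x$ of Step 2 by $m$. The product has value $u$ at $t$, norm at most $\Lambda\delta^{-1/2}$, and Fourier transform in $W^{-\delta}$. It is annihilated by every observation that the scheduler made before $t$. Lemma 1(ii), applied to every unit $u\in U$, gives
$$\Sigma_t\succeq c\,\Pi_U,\qquad c=\delta/(\kappa_\delta\Lambda^2).$$
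The long-run expected fraction of exceptional slots is at most $q+(q+\varepsilon)/\delta$. Taking $q$ and $\varepsilon$ small proves (a).

**Step 4: Memoryless policies.** Fix $u\in U$ and condition on the server's information in slot $t$. If $\Sigma_t\succeq c\Pi_U$, the likelihood ratio of $h(t)+u$ with respect to $h(t)$ has second moment at most $e^{2|u|^2/c}$. By Cauchy–Schwarz, the conditional probabilities satisfy
$$\Pr\big(G(h(t)+u,\omega(t))\ne a_t\big)\le e^{|u|^2/c}\,\Pr(b_t\ne a_t)^{1/2}.$$
Average over histories and slots, using (a), Jensen's inequality and stationarity. This gives
$$\Pr\big(G(h(0)+u,\omega(0))\ne G(h(0),\omega(0))\big)\le\alpha+\varepsilon+e^{|u|^2/c}\sqrt\varepsilon .$$
Emulability lets us send $\varepsilon\to0$ with $\alpha$ and $c$ fixed, and then $\alpha\to0$. The probability is thus zero for each $u\in U$. Since $h(0)$ has a positive density on $E$, Fubini's theorem shows that $G$ ignores $U$. ∎

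### E. Proof of Theorem 4

**Achievability.** Sounding every link gives the margin $\dim U-\int\dim(U\cap W(f))\,df$. This is positive for $U\ne0$ because $\bigcap_jW_j=0$. Mix an optimal solution of (2) with a small weight of full sounding, so that all nonzero subspaces have positive margin.

Augment the policy by drawing the observed set $a'$ from the resulting conditional law given $b_t$. The augmented policy has $U_+=0$. The proof of Theorem 2 applies to any finite action set, and in particular to pairs $(a,a')$. It gives vanishing mismatch in both components. It also gives vanishing $\operatorname{Avg}\operatorname{tr}\Sigma_t$, because $\operatorname{tr}\Sigma_t\le\mathbb E|h(0)|^2$. The sounding rate is arbitrarily close to the value of (2).

**Converse.** Fix $U$, $\delta$, and the realized observed sets $a'_1,\dots,a'_T$. Consider the $\ell^2$ signals with $\hat x(f)\in U\cap W^{-\delta}(f)$. Those annihilated by all these observations form a subspace $\mathcal V$ of codimension at most $\sum_t\dim C_{a'_t}U$. Lemma 1(ii) gives $\Pi_{\mathcal V}(t,t)\preceq\kappa_\delta\Sigma_t$. Taking traces,
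$$\kappa_\delta\sum_{t=1}^T\operatorname{tr}\Sigma_t\ \ge\ T\int\dim(U\cap W^{-\delta}(f))\,df-\sum_{t=1}^T\dim C_{a'_t}U .$$
Take expectations and divide by $T$. Let $T\to\infty$ and then $\varepsilon\to0$, along subsequences on which the expected frequencies of the pairs $(a_t,a'_t)$ converge. Finally let $\delta\to0$. The limiting frequencies are feasible for (2), and their cost is at most the allowed sounding rate. ∎
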